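# Which Inputs Make Correlation Identification from Binary Outputs Consistent? A Converse to Bussgang's Theorem at a Fixed Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—The correlation algorithm of Mestrah, Oualla, Pouliquen and Pigeon identifies a Finite Impulse Response (FIR) system of known norm from binary outputs when the input is Gaussian. This paper asks whether another input can replace the Gaussian one when the threshold, the noise law and the norm are all fixed. Inputs are assumed stationary and mixing with finite moments of all orders, and the noise is independent of the input. For Gaussian noise of positive variance and any threshold, an i.i.d. input makes the algorithm consistent for all systems of order 3 only if it is Gaussian. The same holds for ARMA inputs at an explicit order. For an arbitrary zero mean noise law, consistency at all orders forces a Gaussian input if and only if the Hermite coefficients of the sensor satisfy an explicit condition. Examples show that, in the fixed order result, neither the restriction on the noise nor the one on the dependence of the input can be dropped.

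**Index Terms**—System identification, binary measurements, Bussgang's theorem, characterization of the Gaussian law.

## I. INTRODUCTION

A binary sensor only reports whether an output is above a threshold. Identification methods make up for the missing information with assumptions on the experiment: the input is periodic in [2], the noise distribution is known in [3], and the noise has zero conditional median in [4]. The algorithm of Mestrah, Oualla, Pouliquen and Pigeon [1] needs no noise model. Its price is a Gaussian input, which an actuator of bounded range cannot produce. Yet the geometric interpretation in [1] uses a single property of that input: once the whitened regressors are folded by the binary output, their centroid is orthogonal to the separating hyperplane. It is natural to ask which other inputs have this property for the sensor at hand.

That Gaussian inputs suffice goes back to [5] and [6], and elliptical regressors suffice as well [7]. The known converses assume much more than is available here. In [8] and [9] the correlations must be proportional for every static nonlinearity. This amounts to the linearity of a conditional expectation, a property which, imposed in all directions, characterizes elliptical laws [10]. In [11] and [12] the bias due to non-Gaussian inputs is bounded from above, which does not say when it vanishes.

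The closest result is Braverman's theorem [13], [14]: three i.i.d. variables for which $\mathbb E|a_1X_1+a_2X_2+a_3X_3|$ is constant on the unit sphere are Gaussian. In the present terms, it settles i.i.d. inputs at threshold zero, with Gaussian noise or none. It relies on homogeneity, which carries information from one sphere to all spheres. With a nonzero threshold and a known norm, homogeneity is lost.

The first contribution of this paper is a converse for every threshold, under Gaussian noise of positive variance and for inputs with finite moments of all orders (Theorem 1). Four taps are enough to expose any non-Gaussian i.i.d. input, and a bounded one gives the wrong limit for almost every system. The last step of the proof is arithmetic: it uses Schur's irreducibility theorem for Hermite polynomials. The second contribution treats general mixing inputs and arbitrary noise, including none. It determines exactly the sensors for which consistency at all orders forces Gaussianity (Theorem 2).

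Section II states the problem, Section III proves the two theorems, Section IV gives examples and Section V concludes.

## II. PROBLEM STATEMENT

Let $x_t=(u_t,\dots,u_{t-n})^T$. The system of order $n$ and its sensor are

$$y_t=\theta^Tx_t+v_t,\qquad s_t=1\ \text{ if } y_t\ge C,\qquad s_t=-1\ \text{ otherwise.}\tag{1}$$

The following assumptions hold throughout.

- **A.1** The input is strictly stationary and mixing in the sense of ergodic theory. It has zero mean, unit variance and finite moments of all orders.
- **A.2** The noise is stationary, ergodic, zero mean and independent of the input.
- **A.3** The norm of $\theta$ is known, and $\|\theta\|_2=1$.

The unit variance and the unit norm are obtained by rescaling $v_t$ and $C$. Mixing is weaker than the $\rho$-mixing used in [1]. It makes the input correlations tend to zero, so the spectrum has no atoms and $M=\mathbb E[x_tx_t^T]$ is invertible.

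*Remark 1:* In [1] the noise is only assumed uncorrelated with the input. Independence is assumed here so that the sensor acts on average as a static nonlinearity.

The algorithm of [1] estimates $\bar\theta=M^{-1}\mathbb E[x_ts_t]$ with sample correlations and normalizes the result. Put

$$f(z)=2\,\mathbb P(z+v_t\ge C)-1,\qquad F(z)=\mathbb E|z+v_t-C|.$$

We call the input **exact at** $\theta$ if $\bar\theta$ is a multiple of $\theta$, that is, if

$$\mathbb E[x_tf(\theta^Tx_t)]=\lambda(\theta)M\theta\tag{2}$$

for a scalar $\lambda(\theta)$. We call it **exact at order** $n$ if this holds for every unit $\theta\in\mathbb R^{n+1}$.

Since $f$ is nondecreasing and $|f|\le1$, equation (2) gives $0\le\lambda(\theta)\le(\theta^TM\theta)^{-1/2}$. For any input, $\theta^TM\bar\theta>0$ unless $f(\theta^Tx_t)$ is almost surely constant. That degenerate case cannot occur when the noise has a positive density. Outside it, the estimate converges almost surely to $\bar\theta/\|\bar\theta\|_2$ by the ergodic theorem, so exactness is the same as strong consistency.

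Gaussian inputs are exact at every order [5]. The **objective** is to decide whether they are the only ones.

## III. CHARACTERIZATION OF EXACT INPUTS

Subsection III-A restates exactness geometrically and III-B collects algebraic tools. Subsection III-C treats a fixed order and III-D treats all orders. Below, $G,G_1,G_2,\dots$ are independent standard Gaussian variables, $\varphi$ is their density, $He_j=(-1)^j\varphi^{(j)}/\varphi$, and $K$ is a constant that may change from line to line.

### A. Principle and geometric interpretation

Let $\Psi(\theta)=\mathbb EF(\theta^Tx_t)$ be the mean distance from the output to the threshold. The function $F$ is convex and Lipschitz, with right derivative $f$. If the input is exact at order $n$, then along any smooth path on the unit sphere, Fubini's theorem and (2) give

$$\Psi(\theta(1))-\Psi(\theta(0))=\int_0^1\dot\theta^T\mathbb E[x_tf(\theta^Tx_t)]\,dr=\int_0^1\lambda(\theta)\,\dot\theta^TM\theta\,dr.\tag{3}$$

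For a white input, $\Psi$ is therefore constant on the sphere. The converse holds when $\theta^Tx_t$ has a density, since $\mathbb E[x_ts_t]$ is then the gradient of $\Psi$. The centroid of the folded cloud in [1] is thus a gradient, and the question is whether a non-Gaussian input can make $\Psi$ constant on one sphere.

### B. Algebraic tools

For a unit vector $\beta\in\mathbb R^d$, a Lipschitz function $h$ and $J=j_1+\dots+j_d$,

$$\mathbb E\Big[h\Big(\sum_l\beta_lG_l\Big)\prod_lHe_{j_l}(G_l)\Big]=\mathbb E[h(G)He_J(G)]\prod_l\beta_l^{j_l}.\tag{4}$$

Indeed, both sides are the derivative $\partial_1^{j_1}\cdots\partial_d^{j_d}$ of $w\mapsto\mathbb Eh(G+\beta^Tw)$ at $w=0$.

Schur [15] proved that $He_j$ is irreducible over $\mathbb Q$ for every even $j\ge4$. Such a polynomial shares no root with a nonzero rational polynomial of smaller degree. Since also $He_0=1$,

$$He_{2L-2}\ \text{and}\ He_{4L-2}\ \text{have no common root, for every }L\ge1.\tag{5}$$

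**Lemma 1:** *Let $Z$ be an unbounded variable with finite moments of all orders. Put $\rho_0=0$ and $\rho_j=2j(2j-1)\,\mathbb EZ^{2j-2}/\mathbb EZ^{2j}$. Suppose that*

$$\rho_j+\rho_{m-j}=\rho_m\qquad(0\le j\le m)\tag{6}$$

*for infinitely many $m$. Then $\rho_j=j\rho_1$ for all $j$.*

*Proof:* Put $w_j=\mathbb EZ^{2j}$ and $r_j=w_j/w_{j-1}$. The sequence $r_j$ is nondecreasing by the Cauchy–Schwarz inequality, and it tends to infinity because $Z$ is unbounded. Let $m\to\infty$ through the values satisfying (6), and put $\varepsilon_m=1/\rho_m$. Then $m^2\varepsilon_m\to\infty$. For fixed $l$, (6) gives

$$\frac{r_m}{r_{m-l}}=\frac{2m(2m-1)}{(2m-2l)(2m-2l-1)}\,(1-\varepsilon_m\rho_l).$$

For $l=1$ the left side is at least 1, so $\varepsilon_m=O(1/m)$. Hence, for fixed $j$,

$$a_j:=\frac{r_m^jw_{m-j}}{w_m}=\prod_{l=0}^{j-1}\frac{r_m}{r_{m-l}}=1+\frac{j(j-1)}m-\varepsilon_m\sum_{l=0}^{j-1}\rho_l+O(m^{-2}).$$

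Let $\delta$ be the forward difference in $j$. Then

$$0\le \frac{r_m^j}{w_m}\,\mathbb E\big[Z^{2(m-j-4)}(r_m-Z^2)^4\big]=\delta^4a_j=-\varepsilon_m\,\delta^3\rho_j+O(m^{-2}).$$

Dividing by $\varepsilon_m$ shows that $\delta^3\rho_j\le0$. Thus $d_j=\delta^2\rho_j$ is nonincreasing.

By (6), $d_j=-d_{m-2-j}$. Taking $m$ large gives $d_j\ge d_{m-2-j}=-d_j$, so every $d_j$ is nonnegative. The same identity then forces $d_j=0$ for every $j$. ∎

For a characteristic function $\chi$ and a unit vector $\alpha\in\mathbb R^2$, write $\chi_\alpha(\xi)=\chi(\alpha_1\xi)\chi(\alpha_2\xi)$.

**Lemma 2:** *Let $\chi$ be the characteristic function of a variable with finite moments of all orders, with $\chi\to0$ at infinity. If the functions $\chi_\alpha$ span a finite dimensional space, then $\chi(\xi)=P(\xi)e^{-\tau^2\xi^2/2}$ for a polynomial $P$ and some $\tau>0$.*

*Proof:* Let $c(x)$ be the formal Taylor series of $\chi$. For $\alpha=(\cos\omega,\sin\omega)$, the Taylor coefficients of $\chi_\alpha$ are trigonometric polynomials in $\omega$. By hypothesis they span a finite dimensional space, so their degrees are bounded by some $D$.

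Consequently, in the variables $\zeta=x+\mathrm iy$ and $\eta=x-\mathrm iy$, the series $c(x)c(y)$ contains only monomials $\zeta^j\eta^l$ with $|j-l|\le D$. Apply $\partial_x^r=(\partial_\zeta+\partial_\eta)^r$ and set $\eta=0$. Only terms with $l\le r$ survive, and their degree is $j+l-r\le D+r$. Therefore

$$Q_r(x)=c^{(r)}(x)\,c(-\mathrm ix)\ \text{ is a polynomial of degree at most } D+r.\tag{7}$$

Since $Q_0(0)=1$, the series $R_r=c^{(r)}/c=Q_r/Q_0$ are rational functions, and their pole orders are bounded independently of $r$. They satisfy $R_{r+1}=R_r'+R_1R_r$, which has three consequences.

- A pole of $R_1$ of order $o\ge2$ would give $R_r$ a pole of order $or$. So all poles of $R_1$ are simple.
- At a simple pole $x_0$ with residue $\mu$, the coefficient of $(x-x_0)^{-r}$ in $R_r$ is $\mu(\mu-1)\cdots(\mu-r+1)$. So $\mu$ is a positive integer.
- If $R_1$ had degree $o\ge2$ at infinity, $R_r$ would have degree $or$, against (7).

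It follows that $c(x)=P(x)e^{\mu_1x+\mu_2x^2}$ for a polynomial $P$. As $Q_0$ is a polynomial, $\mu_1=0$. The moment series thus converges everywhere, so $\chi=c$ on $\mathbb R$. The identity $\chi(-\xi)=\overline{\chi(\xi)}$ makes $\mu_2$ real, and the decay of $\chi$ makes it negative. ∎

### C. Analysis at a fixed order

Two further assumptions are used in this subsection.

- **A.4** The marginal law of $v_t$ is $\mathcal N(0,\sigma^2)$ with $\sigma>0$.
- **A.5** The input is an ARMA process, $A(z^{-1})u_t=B(z^{-1})e_t$. Here $A$ is stable of degree $p$, $B$ has degree $q$, and the $e_t$ are i.i.d. and centered, with finite moments of all orders.

**Theorem 1:** *Assume A.1–A.5. Let $C\in\mathbb R$ and $n\ge p+3\max(p,q)+3$; for an i.i.d. input this means $n\ge3$.*

*(i) The input is exact at order $n$ if and only if $e_t$ is Gaussian.*

*(ii) Suppose that $e_t$ is not Gaussian and that $\mathbb E\exp(\kappa e_t^2)<\infty$ for some $\kappa>0$, as is the case if $e_t$ is bounded. Then, for almost every unit $\theta$, the estimate converges almost surely to a limit different from $\theta$.*

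The theorem rests on the following characterization of the Gaussian law.

**Proposition 1:** *Let $Z_1,\dots,Z_4$ be independent copies of a centered variable $Z$ with finite moments of all orders. Suppose that its characteristic function satisfies $|\chi(\xi)|\le Ke^{-\kappa|\xi|}$ for some $\kappa>0$. If, for one $C\in\mathbb R$, the quantity $\mathbb E|\sum_l\beta_lZ_l-C|$ is constant on the unit sphere of $\mathbb R^4$, then $Z$ is Gaussian.*

*Proof:* Suppose that $Z$ is not Gaussian. It has an analytic density, so it is unbounded. The first three parts below show that the $\chi_\alpha$ span a finite dimensional space. The fourth derives a contradiction.

• *An integral identity.* For a unit $\alpha\in\mathbb R^2$ and any $b\in\mathbb R^2$, the hypothesis shows that

$$\mathbb E\Big|\alpha_1Z_1+\alpha_2Z_2+b_1Z_3+b_2Z_4-C\sqrt{1+|b|^2}\Big|$$

does not depend on $\alpha$. Use $|z|=\pi^{-1}\int_{\mathbb R}(1-\cos\xi z)\,\xi^{-2}d\xi$ and subtract the case $\alpha=(1,0)$. This gives

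$$\int_{\mathbb R}N_\alpha(\xi)\,T_b(\xi)\,d\xi=0,\tag{8}$$

where

$$N_\alpha(\xi)=\frac{\chi_\alpha(\xi)-\chi(\xi)}{\xi^2}\,e^{-\mathrm iC\xi},\qquad T_b(\xi)=\chi(b_1\xi)\chi(b_2\xi)\,e^{-\mathrm iC\xi(\sqrt{1+|b|^2}-1)}.$$

No real part is needed, because changing $\xi$ to $-\xi$ conjugates the integrand. The function $N_\alpha$ is bounded and decays exponentially.

If $C=0$, subtract (8) at $b=(-1,0)$ from (8) at $b=-\alpha$. The result is $\int|\chi_\alpha-\chi|^2\xi^{-2}d\xi=0$, so the span has dimension one. This is the energy distance argument of [16]. In the next two parts, $C\ne0$.

• *Polynomials annihilated by all $N_\alpha$.* Every $b$-derivative of $T_b(\xi)$ is polynomially bounded in $\xi$, uniformly for $|b|\le1$. We may therefore differentiate (8) at $b=0$. Let $T_{jl}(\xi)$ be the Taylor coefficient of $b_1^jb_2^l$ in $T_b(\xi)$. It is a polynomial, and $\int N_\alpha T_{jl}\,d\xi=0$.

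Put $c_j=\mathrm i^j\,\mathbb EZ^j/j!$, with $c_j=0$ for $j<0$. In the exponential factor of $T_b$, the coefficient of $|b|^{2r}$ has degree at most $r$ in $\xi$. Hence

$$T_{jl}(\xi)=c_jc_l\,\xi^{j+l}-\frac{\mathrm iC}2\,(c_{j-2}c_l+c_jc_{l-2})\,\xi^{j+l-1}+\text{lower powers}.\tag{9}$$

We claim that the span $\mathcal P$ of the $T_{jl}$ contains a polynomial of every sufficiently large degree. Since $c_{2m}\ne0$, the polynomial $T_{2m,0}$ has degree $2m$. If $c_k\ne0$ for some odd $k$, then $T_{k,2m}$ has degree $k+2m$, and the claim follows.

Otherwise all odd moments vanish. With $\rho_j$ as in Lemma 1, (9) reads

$$\frac{T_{2j,\,2m-2j}(\xi)}{c_{2j}\,c_{2m-2j}}=\xi^{2m}+\frac{\mathrm iC}2(\rho_j+\rho_{m-j})\,\xi^{2m-1}+\text{lower powers}.$$

When (6) fails, the difference of two of these polynomials has degree exactly $2m-1$. If (6) held for infinitely many $m$, Lemma 1 would give $\mathbb EZ^{2j}=(2j-1)\,\mathbb EZ^2\,\mathbb EZ^{2j-2}$ for all $j\ge1$. Then $Z$ would have Gaussian moments and would be Gaussian. This proves the claim.

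• *Finite dimension.* By the claim, $\mathcal P$ has finite codimension in $\mathbb C[\xi]$. The functionals $Q\mapsto\int N_\alpha Q\,d\xi$ vanish on $\mathcal P$, so they span a finite dimensional space. An exponentially decaying function is determined by its moments, since its Fourier transform is analytic in a strip. Thus the $N_\alpha$, and with them the $\chi_\alpha$, span a finite dimensional space.

• *The arithmetic step.* Let $C$ be arbitrary again. By Lemma 2, $Z/\tau$ has density $\varphi\sum_{j=0}^Lp_jHe_j$ with $p_L\ne0$. Since $Z$ is not Gaussian, $L\ge1$. For $h(z)=|z-C/\tau|$ and $J\ge2$, two integrations by parts give

$$\mathbb E[h(G)He_J(G)]=2\,He_{J-2}(C/\tau)\,\varphi(C/\tau).$$

Let $d\in\{2,4\}$. By (4), $\mathbb Eh(\sum_{l\le d}\beta_lZ_l/\tau)$ coincides on the unit sphere of $\mathbb R^d$ with a polynomial of degree at most $dL$. Its homogeneous part of degree $dL$ is

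$$2\,p_L^d\,He_{dL-2}(C/\tau)\,\varphi(C/\tau)\,(\beta_1\cdots\beta_d)^L.$$

A polynomial that is constant on the sphere differs from that constant by a multiple of $|\beta|^2-1$. The displayed part is therefore divisible by $|\beta|^2$. No nonzero monomial is, so $He_{dL-2}(C/\tau)=0$ for both $d=2$ and $d=4$. This contradicts (5). ∎

*Proof of Theorem 1:* • For (i), only necessity needs proof. Put $\ell=\max(p,q)+1$. For $l=1,\dots,4$, let $g_l\in\mathbb R^{n+1}$ be the coefficient vector of $z^{-(l-1)\ell}A(z^{-1})$, normalized to unit length. These vectors fit because $n\ge3\ell+p$, and they have disjoint supports because $\ell>p$.

The variables $Y_l=g_l^Tx_t$ are a common multiple of $B(z^{-1})e_{t-(l-1)\ell}$. They are i.i.d. because $\ell>q$. On the unit sphere of the span of the $g_l$ we thus have $\dot\theta^TM\theta=0$. By (3), $\mathbb EF(\sum_l\beta_lY_l)$ is constant for $|\beta|=1$.

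By A.4, this constant equals $\mathbb E|\sum_l\beta_lZ_l-C|$ with $Z_l=Y_l+\sigma G_l$. Proposition 1 makes $Z_1$ Gaussian. By Cramér's theorem, independent summands of a Gaussian variable are Gaussian [14]. Hence $e_t$ is Gaussian.

• For (ii), the function $f$ is entire, with $|f(a+\mathrm ib)|\le1+K|b|e^{b^2/2\sigma^2}$, and $x_t$ is a sub-Gaussian vector. Therefore $\bar\theta$ is holomorphic in $\theta$ on a neighborhood of $\mathbb R^{n+1}$. The $2\times2$ minors of the matrix $(\theta\ \ \bar\theta)$ are real analytic on the sphere. By (i), one of them is not identically zero, and its zero set has measure zero. ∎

*Remark 2:* The same proof gives (i) without noise, provided that the characteristic function of $e_t$ decays exponentially.

### D. Analysis for all orders

Assumptions A.4 and A.5 are now dropped. Define the Hermite coefficients of the sensor by

$$\gamma_j=\mathbb E[F(G)He_j(G)]=\frac{d^j}{dz^j}\,\mathbb EF(z+G)\Big|_{z=0}.\tag{10}$$

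We call the sensor **resonant** if there is an integer $k\ge3$ such that $\gamma_{mk}=0$ for every $m\ge1$.

**Theorem 2:** *Fix the threshold and a noise satisfying A.2, and assume A.3.*

*(i) If the sensor is not resonant, every input that satisfies A.1 and is exact at every order is a Gaussian process.*

*(ii) If the sensor is resonant, some non-Gaussian i.i.d. input satisfying A.1 is exact at every order.*

*(iii) With Gaussian noise or no noise, the sensor is not resonant for any threshold.*

*Proof:* • For (i), fix a unit filter $g$ of any finite length. Put $Y=g^Tx_t$ and $V=\mathbb EY^2$. It suffices to show that $Y$ is Gaussian.

Fix integers $d\ge2$ and $L\ge1$, and a number $a\in(0,1)$. Build a unit system from $d$ shifted copies of $g$ with weights $b_1,\dots,b_d$, where $|b|^2=1-a^2$, and from $L$ single taps of weight $a/\sqrt L$. Give all blocks disjoint supports.

Send the gaps between the blocks to infinity one after another. By mixing, this yields a sequence of placements along which the block outputs converge in law to independent variables. Their marginal laws are fixed, so their covariances and $\Psi$ converge too. On a smooth path that moves only $b$ on its sphere, we have uniformly

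$$\dot\theta^TM\theta\to V\,\dot b^Tb=0,\qquad\theta^TM\theta\to V|b|^2+a^2>0.$$

By (3) and the bound on $\lambda$, the limit of $\Psi$ does not depend on the direction of $b$. Now let $L\to\infty$ and apply the central limit theorem. With $F_a(z)=\mathbb EF(z+aG)$ and independent copies $Y_l$ of $Y$, we obtain that

$$\mathbb EF_a\Big(\sum_{l\le d}b_lY_l\Big)\ \text{ is constant on }\ |b|^2=1-a^2.\tag{11}$$

Suppose that $Y$ is not Gaussian. Let $k\ge3$ be the smallest such order at which its cumulant $\kappa_k$ is nonzero. As in Pólya's characterization [14], compare $Y$ with $(Y_1+Y_2)/\sqrt2$, and let $\nu$ be the difference of their laws. The moments of $\nu$ of order below $k$ vanish, and its moment of order $k$ is $\nu_k=(1-2^{1-k/2})\kappa_k\ne0$.

Take $d=2m$ and $a^2=1-m\varepsilon^2$. Let each of the $m$ pairs of weights be either $(\varepsilon,0)$ or $(\varepsilon/\sqrt2,\varepsilon/\sqrt2)$. The alternating sum of (11) over these $2^m$ choices gives

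$$0=\int F_a\big(\varepsilon(z_1+\dots+z_m)\big)\,\nu^{\otimes m}(dz)=\varepsilon^{mk}\Big(\frac{\nu_k}{k!}\Big)^mF_a^{(mk)}(0)+O(\varepsilon^{mk+1}).$$

Taylor's formula applies because each derivative of $F_a$ of positive order is bounded, uniformly for $a\ge1/2$. Letting $\varepsilon\to0$ gives $\gamma_{mk}=0$. This holds for every $m$, so the sensor is resonant.

• For (ii), we may take $k$ even, by replacing it with $2k$. Then $He_k$ is bounded below. For small $\varepsilon>0$, the function $\varphi\,(1+\varepsilon He_k)$ is a non-Gaussian density with zero mean and unit variance. For an i.i.d. input with this density and a unit $\theta$, (4) gives

$$\Psi(\theta)=\sum_{I\subset\{0,\dots,n\}}\varepsilon^{|I|}\,\gamma_{k|I|}\prod_{l\in I}\theta_l^k=\gamma_0.\tag{12}$$

By subsection III-A, this input is exact at every order.

• For (iii), put $\tau^2=1+\sigma^2$ with $\sigma\ge0$. Then $\gamma_j=2\tau^{1-j}He_{j-2}(C/\tau)\varphi(C/\tau)$ for $j\ge2$. By (5), $\gamma_{2k}$ and $\gamma_{4k}$ cannot both vanish. ∎

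*Remark 3:* The sum in (12) shows why arithmetic enters. With Gaussian noise, if $C/\tau$ is a root of $He_{k-2}$, the term of order $\varepsilon$ vanishes for every system. At such thresholds the Gaussian input can be deformed with no bias at first order, and only the higher terms rule out exactness.

## IV. EXAMPLES

The three examples are exact computations. The first illustrates the size of the bias, and the other two test the assumptions of Theorem 1.

### A. First example: a binary input

Take the system simulated in [1], namely $(1,-0.7,4,-2.8)$ with $C=1$ before normalization, and an i.i.d. uniform $\pm1$ input. Without noise, $s_t=1$ exactly when $u_{t-2}=1$ and at least one of $u_t=1$, $u_{t-3}=-1$ holds. Hence $\bar\theta=\frac14(1,0,3,-1)^T$. The second tap is lost and the direction is wrong by about $18.8^\circ$. This is also the limit of the bias as $\sigma\to0$.

### B. Second example: role of the dependence of the input

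Fix $n\ge1$ and put $R^2=n+3$. With $W_t$ i.i.d. and uniform on $[-1,1]$, define

$$u_t=W_t\sqrt{R^2-u_{t-1}^2-\dots-u_{t-n}^2}.\tag{13}$$

This is the Gibbs sampler for a ball, read as a time series. It is a bounded analogue of the elliptical models of [17]. The uniform law on the ball of radius $R$ is invariant for $x_t$. Started from that law, the input is stationary and white, has unit variance and is bounded by $R$.

To see that it mixes, put $\varepsilon=1/(2\sqrt{n+1})$. From any state, with probability $\varepsilon^{n+1}$, the next $n+1$ values of $|W_t|$ are at most $\varepsilon$. The state then lies in $[-R\varepsilon,R\varepsilon]^{n+1}$. The following $n+1$ inputs have joint density at least $(2R)^{-n-1}$ on that cube. This is Doeblin's condition, so the chain mixes geometrically and A.1 holds.

The law of $x_t$ is invariant under the reflection that fixes $\theta$ and negates its orthogonal complement. This gives (2), so the input is exact at order $n$ for every threshold and every noise law. Thus A.5 cannot be dropped from Theorem 1, and no fixed order can replace "every order" in Theorem 2(i).

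### C. Third example: role of the noise

We construct a resonant sensor with $C=0$. The idea is a rotation in the complex plane, as in Stieltjes' examples of indeterminate moment problems.

Write $\varphi_W(x)=(2\pi W)^{-1/2}e^{-x^2/2W}$ for $\operatorname{Re}W>0$. For $|\omega|\le1/5$, define

$$q_\omega(x)=\int_4^\infty e^{\mathrm i\omega}\varphi_W(x)\,\frac{dw}{w^3},\qquad W=we^{-2\mathrm i\omega}-1.$$

The function $q_0$ is a positive Gaussian scale mixture with finite second moment. In the range considered, $|W|\ge3w/4$ and $\operatorname{Re}(1/W)\ge3/(4w)$. Hence

$$\big|\partial_\omega[e^{\mathrm i\omega}\varphi_W(x)]\big|\le Kw^{-1/2}(1+x^2/w)\,e^{-3x^2/8w}\le K\varphi_{2w}(x).$$

The substitution $2w=w'-1$ gives $\int_4^\infty\varphi_{2w}\,w^{-3}dw\le Kq_0$. Therefore $|q_\omega-q_0|\le K|\omega|\,q_0$. Also $q_{-\omega}=\overline{q_\omega}$. For a large even $k$, the function

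$$p_v(x)\ \propto\ \int_{-\pi/k}^{\pi/k}q_\omega(x)\,d\omega\tag{14}$$

is thus a positive, even probability density with finite variance. Take it as the noise density.

For $j\ge2$, (10) gives $\gamma_j=2(p_v*\varphi)^{(j-2)}(0)$. Since $e^{\mathrm i\omega}(\varphi_W*\varphi)(x)=e^{2\mathrm i\omega}\varphi_w(e^{\mathrm i\omega}x)$, the coefficient $\gamma_j$ is a multiple of $\int_{-\pi/k}^{\pi/k}e^{\mathrm ij\omega}d\omega$. This integral vanishes at every positive multiple of $k$, so the sensor is resonant.

With this noise, the non-Gaussian i.i.d. input of (12) makes the algorithm consistent for every unit system of every order. Thus A.4 cannot be dropped from Theorem 1.

## V. CONCLUSION

With Gaussian noise of positive variance, the Gaussian input assumption of [1] is necessary among i.i.d. and ARMA inputs with finite moments of all orders. This holds at any single threshold and any single norm, from order 3 on in the i.i.d. case. For general mixing inputs and general noise, the Gaussian assumption is necessary for consistency at all orders exactly when the sensor is not resonant. When the order is known, a nonlinear recursion such as (13) gives a bounded input that is exact.

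For a nonzero threshold, two cases of the fixed order problem are not settled here: i.i.d. inputs at orders 1 and 2, and noise-free sensors outside the scope of Remark 2.

## REFERENCES

[1] A. Mestrah, H. Oualla, M. Pouliquen, and E. Pigeon. An identification algorithm for FIR systems from binary output measurements. *International Conference on Control, Decision and Information Technologies, Rome*, 2023.

[2] L.Y. Wang, J.F. Zhang, and G. Yin. System identification using binary sensors. *IEEE Transactions on Automatic Control*, 48(11):1892–1907, 2003.

[3] J. Guo and Y. Zhao. Recursive projection algorithm on FIR system identification with binary-valued observations. *Automatica*, 49(11):3396–3401, 2013.

[4] J. Guo, Y. Wang, W. Xue, Y. Zhao, and J.F. Zhang. Binary identification of FIR systems under nonstationary noise with unknown distributions. arXiv:2612.39257, 2026.

[5] J.J. Bussgang. Crosscorrelation functions of amplitude-distorted Gaussian signals. Technical Report 216, MIT Research Laboratory of Electronics, 1952.

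[6] D.R. Brillinger. The identification of a particular nonlinear time series system. *Biometrika*, 64(3):509–515, 1977.

[7] K.C. Li and N. Duan. Regression analysis under link violation. *Annals of Statistics*, 17(3):1009–1052, 1989.

[8] A.H. Nuttall. Theory and application of the separable class of random processes. Technical Report 343, MIT Research Laboratory of Electronics, 1958.

[9] M. Enqvist and L. Ljung. Linear approximations of nonlinear FIR systems for separable input processes. *Automatica*, 41(3):459–473, 2005.

[10] M.L. Eaton. A characterization of spherical distributions. *Journal of Multivariate Analysis*, 20(2):272–276, 1986.

[11] A. Ai, A. Lapanowski, Y. Plan, and R. Vershynin. One-bit compressed sensing with non-Gaussian measurements. *Linear Algebra and its Applications*, 441:222–239, 2014.

[12] L. Goldstein and X. Wei. Non-Gaussian observations in nonlinear compressed sensing via Stein discrepancies. arXiv:1609.08512.

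[13] M.Sh. Braverman. The characteristic properties of normal and stable distributions. *Theory of Probability and Its Applications*, 30(3):465–474, 1986.

[14] W. Bryc. *The Normal Distribution: Characterizations with Applications*. Lecture Notes in Statistics 100, Springer, 1995.

[15] I. Schur. Einige Sätze über Primzahlen mit Anwendungen auf Irreduzibilitätsfragen, II. *Sitzungsberichte der Preussischen Akademie der Wissenschaften, Phys.-Math. Klasse*, 370–391, 1929.

[16] A.A. Zinger, A.V. Kakosyan, and L.B. Klebanov. A characterization of distributions by mean values of statistics and certain probabilistic metrics. *Journal of Soviet Mathematics*, 59:914–920, 1992.

[17] A. Spanos. On modeling heteroskedasticity: the Student's t and elliptical linear regression models. *Econometric Theory*, 10(2):286–315, 1994.
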